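# Quantum Testing of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The q-sample of a Bayesian network with $n$ binary nodes and indegree $m$ can be prepared with $O(n2^m)$ gates. We ask the converse question. Given a graph and copies of the q-sample of an unknown distribution, how many copies decide whether the distribution factorizes over the graph, or has infidelity at least $\varepsilon$ with every distribution that does? Classically this takes exponentially many samples. With q-samples, the answer depends on whether the graph has v-structures. If it has none, the worst-case cost is $\Theta(\sqrt{n2^m}/\varepsilon)$ copies. This falls to $O(1/\varepsilon+1/\gamma)$, independent of $n$, when every parent configuration has probability at least $\gamma$. The test is efficient and never rejects a valid network. If v-structures are allowed, the cost is $\tilde\Theta(n2^m/\varepsilon)$, so learning the whole network is optimal up to a logarithm.

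## I. Introduction

How can an agent tell that its model is right? Inference on a Bayesian network is only as reliable as the independence assumptions drawn in its graph, and these are expensive to check. Even for the graph with no edges, testing an arbitrary distribution on $n$ bits takes $\Omega(2^{n/2})$ samples [3]. If the distribution is promised to come from some sparse network, the cost is still roughly linear in $n$ [4, 5]. A single conditional independence between two bits, given a variable with $K$ values, takes $\Theta(K^{6/7})$ samples at constant accuracy [6].

A quantum computer can hold a distribution $P$ as the q-sample $|\psi_P\rangle=\sum_x\sqrt{P(x)}\,|x\rangle$ [2]. Low, Yoder and Chuang [1] compiled a Bayesian network into a circuit for its q-sample, with one controlled rotation for each row of each probability table, and used this circuit to speed up inference. The graph is thus written into the state. Is it easier to verify there than in classical samples?

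For the edgeless graph it is. Independent bits have an unentangled q-sample, which the product test recognizes from a number of copies independent of $n$ [7–10]. The established generalization of that test loses this feature. For matrix product states of bond dimension two, Soleimanifar and Wright proved that $\Omega(\sqrt n)$ copies are necessary and $O(n)$ suffice [9], and Lovitz and Lowe treated tree tensor networks [11]. These tests bound Schmidt ranks and do not check conditional independence. Conditional independence tests for mixed states [12] contain the classical problem and inherit its lower bounds. For the q-sample of a Markov chain, we know of no earlier test better than learning the chain and comparing, which costs $O(n/\varepsilon)$ copies.

In this paper we determine the cost. For graphs without v-structures, which include Markov chains, rooted trees and all decomposable models, we give a test that uses $O(\sqrt{n2^m}/\varepsilon)$ copies, and we show that this is optimal. When no parent configuration is rare, the same test uses a number of copies independent of $n$, as the product test does. Both statements fail for general graphs. There $\Omega(n2^m/(\varepsilon\log(n2^m)))$ copies can be necessary, and the cost grows polynomially with $n$ even when no parent configuration is rare.

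Section II defines the problem, and Section III gives the test and its circuit. The upper bounds are proved in Section IV and the lower bounds in Section V. Section VI collects them, and Section VII discusses what remains open.

## II. Bayesian Networks and Their Q-samples

Let $G$ be a directed acyclic graph on nodes $1,\dots,n$, in topological order, with indegree at most $m$. Node $i$ carries a binary variable $X_i$ and has parents $\mathrm{pa}(i)$. A distribution *factorizes* over $G$ if $P(x)=\prod_iP(x_i|x_{\mathrm{pa}(i)})$.

A *row* is a pair $r=(i,c)$, where $c$ is an assignment to $\mathrm{pa}(i)$. The number of rows is $D\le n2^m$. Let $E_r$ project onto $x_{\mathrm{pa}(i)}=c$, and put $p_r(\psi)=\|E_r\psi\|^2$.

A node with two non-adjacent parents is the head of a *v-structure*. A graph without v-structures is *moral*, and such graphs describe exactly the decomposable models [13]. We use one property of moral graphs. If $j$ is the last parent of $i$, then every other parent of $i$ is a parent of $j$, so
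$$\mathrm{pa}(i)\subseteq\{j\}\cup\mathrm{pa}(j).\tag{1}$$

**Definition 1.** A *network state* is a vector $\phi(x)=\prod_ia_i(x_i|x_{\mathrm{pa}(i)})$ in which each $a_i(\cdot|c)$ is a complex unit vector. For any vector $\psi$, let
$$\Delta(\psi)=\|\psi\|^2-\max_\phi|\langle\phi|\psi\rangle|^2,$$
where the maximum is over network states.

The network states with nonnegative $a_i$ are the q-samples of factorizing distributions. Replacing $a_i$ by $|a_i|$ cannot lower the overlap with a q-sample. Hence $\Delta(\psi_P)$ is the least infidelity between $P$ and a factorizing distribution. For any unit vector, $\sqrt{\Delta(\psi)}$ is the trace distance to the nearest network state.

**Definition 2.** A *tester* for $G$ receives copies of $\psi_P$ for an unknown $P$. With probability at least $2/3$, it must accept if $P$ factorizes and reject if $\Delta(\psi_P)\ge\varepsilon$. A vector $\psi$ is *$\gamma$-balanced* if $p_r(\psi)\ge\gamma$ for every row. In the balanced problem the input is promised to have this property.

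For example, a Markov chain with all table entries in $[\gamma,1-\gamma]$ is $\gamma$-balanced. Similar conditions are used classically [5].

## III. The Fiber Test

A basis state of $t$ copies is a dataset $(x^1,\dots,x^t)$. Its *counts* are
$$N_{i,c,b}=\#\{s:\ x^s_{\mathrm{pa}(i)}=c,\ x^s_i=b\}.$$
The datasets with given counts $N$ form a *fiber*. Write $|N\rangle$ for the uniform superposition over a nonempty fiber, and let $\Pi_t=\sum_N|N\rangle\langle N|$.

For a network state $\phi$, the amplitude of $\phi^{\otimes t}$ is $\prod a_i(b|c)^{N_{i,c,b}}$, which is constant on each fiber. Measuring the counts therefore leaves the state $|N\rangle$, whatever the unknown tables are. Conditioning on counts is the idea behind Fisher's exact test and its generalizations [14]. Classically it leaves one random point of the fiber. Here it leaves a known pure state, which can be checked.

> **Algorithm 1.** Fiber test on $t$ copies of $\psi$.
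> 1. Measure the counts $N$, and nothing else.
> 2. Apply the inverse of a circuit that prepares $|N\rangle$.
> 3. Measure every qubit, and accept if all outcomes are $0$.

The test accepts with probability $\|\Pi_t\psi^{\otimes t}\|^2$, which equals one for network states. With two copies and no edges, it is the product test.

**Theorem 1.** *If $G$ is moral, Algorithm 1 can be run with $n\cdot\mathrm{poly}(t,m)$ CNOT and single-qubit gates.*

*Proof.* To measure the counts at node $i$, reversibly compute the sorted list of the $t$ values $(x^s_{\mathrm{pa}(i)},x^s_i)$, clear the workspace, and measure the list.

To prepare $|N\rangle$, give row $(i,c)$ an urn holding $N_{i,c,b}$ balls labelled $b$. Suppose nodes $1,\dots,i-1$ have been assigned in all copies, with the right counts. By (1), the number of copies in row $(i,c)$ is fixed by those counts, so it equals the size of the urn. The admissible assignments at node $i$ are thus the label sequences obtained by emptying the urns, and their number does not depend on the earlier choices. Drawing without replacement therefore samples the fiber uniformly.

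Each of the $nt$ draws is a rotation controlled by the numbers of zeros and ones left in the relevant urn. Each node has at most $t$ nonempty urns, so these numbers can be computed and uncomputed with $\mathrm{poly}(t,m)$ gates. They select one of $O(t^2)$ angles. ∎

## IV. Upper Bounds

We first analyze two copies and then reduce the $t$-copy test to that case. Sections IV A and IV B apply to arbitrary pure states and to arbitrary finite alphabets. Section IV C treats graphs with v-structures.

### A. Two Copies

Let $R(\psi)=\|(1-\Pi_2)\psi^{\otimes2}\|^2$. For a unit vector this is the rejection probability.

**Theorem 2.** *Let $G$ be moral. Every vector $\psi$ satisfies*
$$R(\psi)\ge\frac{\Delta(\psi)^2}{2D}.\tag{2}$$
*If $\psi$ is $\gamma$-balanced, then also*
$$R(\psi)\ge\frac\gamma4\min\{\Delta(\psi),\gamma/2\}.\tag{3}$$

*Proof.* We remove the nodes one at a time, starting from $\psi_n=\psi$. Given $\psi_i$ on nodes $1,\dots,i$ and a row $r=(i,c)$, let $\rho_r$ be the unnormalized reduced state of $E_r\psi_i$ on node $i$. Let $a_i(\cdot|c)$ be a top unit eigenvector of $\rho_r$, and set
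$$q_r=\operatorname{tr}\rho_r,\qquad w_r=q_r-\lambda_{\max}(\rho_r),\qquad w_i=\sum_cw_{(i,c)}.$$
Let $U_i$ be the isometry that appends node $i$ in the state $a_i(\cdot|x_{\mathrm{pa}(i)})$, and put $\psi_{i-1}=U_i^\dagger\psi_i$.

Then $\|\psi_{i-1}\|^2=\|\psi_i\|^2-w_i$. The scalar $\psi_0$ is the overlap of $\psi$ with a network state, so
$$\sum_rw_r\ge\Delta(\psi).\tag{4}$$

Let $V_i$ be the range of $\Pi_2$ for the graph on the first $i$ nodes, with $V_0=\mathbb C$. We claim that $(U_i^\dagger)^{\otimes2}$ maps $V_i$ into $V_{i-1}$. For $v\in V_i$,
$$\big((U_i^\dagger)^{\otimes2}v\big)(y,y')=\sum_{b,b'}\overline{a_i(b|c)\,a_i(b'|c')}\;v(yb,y'b'),$$
where $c=y_{\mathrm{pa}(i)}$ and $c'=y'_{\mathrm{pa}(i)}$. The sum depends only on the counts of $(y,y')$ and on the unordered pair $\{c,c'\}$. By (1) the counts determine that pair, which proves the claim.

Next define the projector
$$A_i=\sum_cE_{(i,c)}^{\otimes2}\,\frac{1-\mathrm{SWAP}_i}{2},$$
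where $\mathrm{SWAP}_i$ exchanges node $i$ between the copies. This exchange preserves the counts when both copies lie in the same row, so $A_i$ annihilates $V_i$. It also annihilates the range of $U_i^{\otimes2}$. Taking $v$ to be the point of $V_i$ nearest to $\psi_i^{\otimes2}$, we get
$$\begin{aligned}\operatorname{dist}(\psi_i^{\otimes2},V_i)^2&\ge\|A_i(\psi_i^{\otimes2}-v)\|^2+\|(U_i^\dagger)^{\otimes2}(\psi_i^{\otimes2}-v)\|^2\\&\ge\|A_i\psi_i^{\otimes2}\|^2+\operatorname{dist}(\psi_{i-1}^{\otimes2},V_{i-1})^2.\end{aligned}$$
Row $r$ contributes $(q_r^2-\operatorname{tr}\rho_r^2)/2\ge q_rw_r/2$ to the first term. Summing over nodes gives
$$R(\psi)\ge\tfrac12\sum_rq_rw_r.\tag{5}$$
Since $q_r\ge w_r$, inequality (2) follows from (4), (5) and Cauchy–Schwarz.

For (3), let $r$ be a row of node $i$ and let $j>i$. Since $E_rU_j=U_jE_r$,
$$\|E_r\psi_j\|^2-\|E_r\psi_{j-1}\|^2=\|E_r(1-U_jU_j^\dagger)\psi_j\|^2\le w_j.$$
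Hence $q_r\ge\gamma-\sum_{j>i}w_j$. Let $i_0$ be the largest index with $\sum_{j\ge i_0}w_j\ge\min\{\Delta(\psi),\gamma/2\}$, which exists by (4). Every row of every node $i\ge i_0$ has $q_r\ge\gamma/2$. Keeping only these rows in (5) gives (3). ∎

Peeling off a top Schmidt vector is the method Soleimanifar and Wright used for the product test [9]. The fact that decomposable models are described by quadratic relations is classical [15, 16], and Theorem 2 is a robust version of it. A unit vector also has $R\le1-(1-\Delta)^2\le2\Delta$. For constant $\gamma$, the two-copy rejection probability is therefore within a constant factor of $\Delta$, however large the network is.

### B. Many Copies

Repeating the two-copy test and applying (2) would cost $O(D/\varepsilon^2)$ copies. The $t$-copy test does quadratically better, because it checks all pairs of copies at once.

**Lemma 1.** *Let $\psi$ be a unit vector and $t\ge2$. If $\|\Pi_t\psi^{\otimes t}\|^2\ge1/3$, there is a vector $u\perp\psi$ with $\|u\|^2\le2/t$ such that $\psi'=(\psi+u)/\|\psi+u\|$ satisfies $R(\psi')\le16/(t-1)^2$.*

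*Proof.* Put $\alpha=\|\Pi_t\psi^{\otimes t}\|^2$ and $v=\Pi_t\psi^{\otimes t}/\alpha$. Then $\langle\psi^{\otimes t}|v\rangle=1$ and $\|v\|^2=1/\alpha\le3$, and $v$ is symmetric under permutations of the copies.

Contract the last $t-2$ copies of $v$ with $\psi$ to obtain a two-copy vector $z$. Once the last $t-2$ strings are fixed, $v$ depends only on the counts of the first two. Hence $\Pi_2z=z$. By symmetry,
$$z=\psi\otimes\psi+u\otimes\psi+\psi\otimes u+y,\qquad u\in\psi^\perp,\quad y\in\psi^\perp\otimes\psi^\perp.$$
Decompose $v$ orthogonally according to which copies lie in $\psi^\perp$, as in the Hoeffding decomposition of a symmetric statistic. The terms with at most two such copies give
$$1+t\|u\|^2+\binom t2\|y\|^2\le3.$$
Thus $\|u\|^2\le2/t$ and $\|y\|\le2/(t-1)$. The difference $(\psi+u)^{\otimes2}-z=u\otimes u-y$ therefore has norm at most $4/(t-1)$. Since $\|\psi+u\|\ge1$, the bound on $R(\psi')$ follows. ∎

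We can now prove the main upper bound.

**Theorem 3.** *Let $G$ be moral, and let $\psi$ be a unit vector with $\Delta(\psi)\ge\varepsilon$. Algorithm 1 rejects with probability at least $2/3$ if either*

*(a) $t\ge32\sqrt D/\varepsilon$, or*

*(b) $\psi$ is $\gamma$-balanced and $t\ge32/\min\{\varepsilon,\gamma\}$.*

*Proof.* Suppose not, and take $\psi'$ from Lemma 1. In both cases $t\ge32/\varepsilon$, so $\psi'$ is within trace distance $\|u\|\le\sqrt\varepsilon/4$ of $\psi$. The triangle inequality gives $\Delta(\psi')\ge9\varepsilon/16\ge\varepsilon/2$.

In case (a), inequality (2) gives $16/(t-1)^2\ge\varepsilon^2/(8D)$. Thus $t-1\le12\sqrt D/\varepsilon$, a contradiction.

In case (b) we also have $\|u\|\le\sqrt\gamma/4$, so
$$p_r(\psi')\ge\frac{(3\sqrt\gamma/4)^2}{1+1/16}\ge\frac\gamma2.$$
With $\beta=\min\{\varepsilon,\gamma\}$, inequality (3) gives $16/(t-1)^2\ge\beta^2/32$. Thus $t-1\le23/\beta$, again a contradiction. ∎

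For constant $\varepsilon$, $\gamma$ and $m$, the test uses $O(1)$ copies and $O(n)$ gates. As another example, take the graph $X\leftarrow Z\to Y$, where $Z$ has $K$ values. Then $D=2K+1$, so $O(\sqrt K/\varepsilon)$ copies test conditional independence, whatever the alphabets of $X$ and $Y$. The classical exponent is $6/7$ already for bits [6].

### C. Graphs with V-structures

On a general graph we can learn the tables that the fiber test cannot handle. Let $\mathcal C$ consist of the heads of v-structures and their descendants, and let $D'$ be the number of rows of nodes in $\mathcal C$. The remaining nodes form a moral graph $G_0$ that contains all their parents.

**Theorem 4.** *Every graph has a tester using $O(D/\varepsilon)$ copies. For $\gamma$-balanced inputs, $O\big((D'+1)/(\gamma\min\{\varepsilon,\gamma\})\big)$ copies also suffice.*

*Proof.* Measure $M$ copies, and estimate each table entry in $\mathcal C$ by $(N_{i,c,b}+1)/(N_{i,c,0}+N_{i,c,1}+2)$. Let $U$ be the isometry that appends the nodes of $\mathcal C$ using these tables, as in the circuit of [1].

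Now perform $\ell$ rounds. In each round, run that circuit backwards on two fresh copies, check that $\mathcal C$ returns to zero, and apply the two-copy test for $G_0$. Accept if every round passes. A round passes with probability $\|\Pi_2\chi^{\otimes2}\|^2$, where $\chi=U^\dagger\psi_P$.

Suppose $P$ factorizes. Let $Q$ use the true tables on $G_0$ and the estimated tables on $\mathcal C$. By Jensen's inequality, a round passes with probability at least $\langle\psi_Q|\psi_P\rangle^4\ge1-2\,\mathrm{KL}(P\|Q)$.

We bound the divergence by the standard analysis of this estimator (compare [17]), using
$$\mathbb E\,\frac1{\mathrm{Bin}(N,\theta)+1}\le\frac1{(N+1)\theta}.$$
With Jensen's inequality, this shows that a row seen $N$ times has expected divergence at most $\ln\frac{N+2}{N+1}\le\frac1{N+1}$. The row enters $\mathrm{KL}(P\|Q)$ with weight $p_r$, and $N\sim\mathrm{Bin}(M,p_r)$. A second application gives $\mathbb E\,\mathrm{KL}(P\|Q)\le D'/(M+1)$. So $M=6\ell D'$ makes the rejection probability at most $1/3$.

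Suppose instead that $\Delta(\psi_P)\ge\varepsilon$. Put $w=1-\|\chi\|^2$ and $\beta=\min\{\varepsilon,\gamma\}$. A round fails with probability at least $w+R(\chi)$. On $G_0$ we have $\Delta(\chi)\ge\varepsilon-w$ and $p_r(\chi)\ge\gamma-w$. Thus either $w\ge\beta/2$, or (3) gives $R(\chi)\ge\gamma\beta/32$. In both cases $\ell=\lceil64/(\gamma\beta)\rceil$ rounds suffice.

Without the balance promise, take $\mathcal C$ to be all the nodes. Then $w\ge\varepsilon$, and $\ell=\lceil2/\varepsilon\rceil$ suffices. ∎

## V. Lower Bounds

Each proof below constructs a random factorizing distribution and a random distribution with $\Delta\ge\varepsilon$. A $t$-copy tester can exist only if the two averaged $t$-copy states are at trace distance at least $1/3$. The bounds therefore allow arbitrary joint measurements and two-sided error. Unused nodes are isolated and fixed to $0$.

### A. Moral Graphs

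**Theorem 5.** *Let $m\ge1$, $n\ge2m+6$ and $\varepsilon\le1/200$.*

*(a) On some moral graph with $n$ nodes and indegree $m$, testing requires $\Omega(\sqrt{n2^m}/\varepsilon)$ copies.*

*(b) On some graph with $n$ nodes and indegree one, testing $\gamma$-balanced inputs requires $\Omega(\min\{\sqrt n/\varepsilon,\ 1/\varepsilon+1/\gamma\})$ copies, for every $\gamma\le1/4$.*

*Proof.* Begin with a clique consisting of a bit $W$ and a string $Z$ of $m-1$ bits. Add $L=\lfloor(n-m)/3\rfloor$ blocks. Block $j$ has a node $H_j$ with parents $(W,Z)$, and nodes $Y_j,Y'_j$ with parents $(Z,H_j)$. This graph is moral.

Let $Z$ be uniform, and independently let $W=1$ with probability $\kappa$. If $W=1$, every $H_j$ equals $1$. Otherwise the $H_j$ independently equal $1$ with probability $\eta=62\varepsilon/L$. If $H_j=0$, then $Y_j=Y_j'=0$. If $H_j=1$ and $Z=z$, then $(Y_j,Y_j')$ has the q-sample
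$$\xi^\pm(y,y')=\frac{9+3\sigma(-1)^y+3\tau(-1)^{y'}\pm\sigma\tau(-1)^{y+y'}}{20}.$$
Here $\sigma,\tau$ are independent random signs, chosen once for each pair $(j,z)$. Both vectors are positive and normalized.

The vector $\xi^+$ is a product, so the plus ensemble factorizes. As a $2\times2$ matrix, $\xi^-$ has determinant $\pm0.18$. Its smaller squared Schmidt coefficient $\lambda$ therefore exceeds $0.18^2>1/31$. Given $(W,Z)$, a network state is a product over blocks, and given $H_j$ as well, it is a product between $Y_j$ and $Y_j'$. By Cauchy–Schwarz, its fidelity with any member of the minus ensemble is at most
$$(1-\eta\lambda)^L\le e^{-2\varepsilon}\le1-\varepsilon.$$

Call a dataset *good* if no copy has $W=1$ and, for each $(j,z)$, at most one copy has $H_j=1$ and $Z=z$. The probability $\delta$ of a bad dataset does not depend on the vectors $\xi^\pm$, and
$$\delta\le t\kappa+t^2L\eta^22^{-m}.$$
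A matrix element of the $t$-copy state between two good datasets contains at most two entries of each vector $\xi^\pm$. The random variables $1,\sigma,\tau,\pm\sigma\tau$ are orthonormal for either sign, so $\xi^+$ and $\xi^-$ have equal first and second moments. The two averaged states therefore agree after projection onto good datasets.

Projecting and renormalizing moves each state by at most $\sqrt\delta$ in trace distance. Hence a tester needs $2\sqrt\delta\ge1/3$, which means
$$t=\Omega\big(\min\{1/\kappa,\ \sqrt{n2^m}/\varepsilon\}\big).$$
Taking $\kappa=0$ proves (a).

For (b), take $m=1$ and $\kappa=\gamma$, which makes both ensembles $\gamma$-balanced. It remains to show $t=\Omega(1/\varepsilon)$. On the same graph, compare the uniform distribution with the one obtained by giving $(Y_1,Y_1')$ the q-sample $\sqrt{1-\varepsilon}\,|{+}{+}\rangle+\sqrt\varepsilon\,|{-}{-}\rangle$. Both are balanced, and the second has $\Delta\ge\varepsilon$. Their $t$-copy states are within trace distance $\sqrt{t\varepsilon}$. ∎

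Matching moments on rarely visited rows is also the method of the classical lower bound in [6].

### B. Dephasing by Unknown Tables

The roots of a network are independent. If we could discard the other nodes coherently, the product test would check this. But q-samples do not support stochastic updates [1], and children with unknown tables can act as a measurement of their ancestors. The next lemma makes this precise.

Let $y$ be the joint value of the roots, and let the other tables depend on a random parameter $\theta$. If the roots have joint law $\mu$, the q-sample has the form $\sum_y\sqrt{\mu(y)}\,|y\rangle|\tau_\theta(y)\rangle$. For $\mathbf y=(y^1,\dots,y^t)$, define
$$|\Gamma(\mathbf y)\rangle=\sum_\theta\sqrt{\Pr(\theta)}\;|\theta\rangle\otimes\bigotimes_s|\tau_\theta(y^s)\rangle,$$
with an integral when $\theta$ is continuous. The register holding $\theta$ is a purification and is not available to the tester.

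**Lemma 2.** *Let $\mu_0$ be a fixed law, and let $\mu_1$ be a random law independent of $\theta$. Let $T(\mathbf y)$ be a statistic that determines $\prod_s\mu(y^s)$ for $\mu=\mu_0$ and for each possible $\mu_1$. Suppose that*

*(i) the laws of $t$ classical samples from $\mu_0$ and from $\mu_1$, averaged over $\mu_1$, are within total variation distance $\delta$;*

*(ii) some projective measurement of the $\theta$ register of $\Gamma(\mathbf y)$ returns $T(\mathbf y)$ with probability at least $1-\delta$, when $\mathbf y\sim\mu_0^{\otimes t}$.*

*Then the two averaged $t$-copy states are within trace distance $5\sqrt\delta$.*

*Proof.* Fix $\mu$ and let $\Phi=\sum_{\mathbf y}\sqrt{\mu^{\otimes t}(\mathbf y)}\,|\mathbf y\rangle|\Gamma(\mathbf y)\rangle$. Let $\{M_T\}$ be the measurement in (ii), and let $\delta_\mu$ be its error probability under $\mu$. Let $F_T$ project the roots onto datasets with statistic $T$. The unit vectors
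$$\sum_TM_T\Phi\otimes|T\rangle\qquad\text{and}\qquad\sum_TF_T\Phi\otimes|T\rangle$$
have inner product $1-\delta_\mu$, so their trace distance is at most $\sqrt{2\delta_\mu}$.

Trace out the $\theta$ and $T$ registers. The first vector gives the tester's state. The second gives a mixture $\sum_T\Pr_\mu(T)\,\sigma_T$. The states $\sigma_T$ do not depend on $\mu$, because $\mu^{\otimes t}$ is constant given $T$.

By (i), the mixtures for $\mu_0$ and for the average over $\mu_1$ are within distance $\delta$. Also $\delta_{\mu_0}\le\delta$ and $\mathbb E\,\delta_{\mu_1}\le2\delta$. The total distance is therefore at most $\sqrt{2\delta}+\delta+\sqrt{4\delta}\le5\sqrt\delta$. ∎

Both applications use the same classical ensemble. Let $\nu$ be uniform on $b$-bit strings. For a uniformly random Boolean function $g$, let $\nu_g$ be uniform on the strings whose last bit is $g$ of the others. Then $\langle\psi_\nu|\psi_{\nu_g}\rangle^2=1/2$. Averaged over $g$, samples from $\nu_g$ have the same law as samples from $\nu$ unless two of them share their first $b-1$ bits. For $\ell$ samples, this has probability at most $\ell^2/2^b$.

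### C. General Graphs

**Theorem 6.** *There is a constant $C$ such that, for $m\ge2$, $n\ge Cm^3$ and $\varepsilon\le1/8$, testing on some graph with $n$ nodes and indegree $m$ requires*
$$\Omega\!\left(\frac{n2^m}{\varepsilon\log(n2^m)}\right)\ \text{copies.}$$

*Proof.* Let $k$ be the largest integer with $288\,k2^k\le n2^m$, and put $K=2^k$ and $d=24k$. Then $K=\Theta(n2^m/\log(n2^m))$. For large $C$, the integer $k$ is large, $m\le k\le m+\log_2n$, and $d\le K$.

*The network.* The roots are a bit $W$ and $3k$ bits encoding a polynomial $x$ of degree at most two over $\mathbb F_K$. Fix $d$ distinct points $a\in\mathbb F_K$. A *cell* is a pair $(a,h)$ with $h\in\mathbb F_K$, and $\theta$ assigns an independent uniform bit to each cell. For each of the $d$ points $a$, add the following deterministic nodes.

1. Compute the $k$ bits of $x(a)$. Each is a parity of root bits, so $3k^2$ nodes of indegree at most two suffice.
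2. Using a binary tree of two-input gates, compute for each $(k-m+1)$-bit string the indicator that $W=1$ and $x(a)$ begins with that string.
3. Give each indicator a child whose other parents are the last $m-1$ bits of $x(a)$. The child equals $\theta(a,x(a))$ if the indicator is $1$, and equals $0$ otherwise.

The total number of nodes is at most $1+3k+72k^3+144kK2^{-m}$, which is at most $n$ for large $C$.

*The ensembles.* Under $\mu_0$, the bit $W$ equals $1$ with probability $\kappa=4\varepsilon$, and $x$ is uniform and independent of $W$. This gives a factorizing distribution. The law $\mu_1$ is the same, except that $x\sim\nu_g$ when $W=1$.

In $\psi_{\mu_1}$, the reduced state of $W$ has determinant $\kappa(1-\kappa)/2\ge\varepsilon$, so its largest eigenvalue is at most $1-\varepsilon$. Every factorizing distribution makes $W$ and $x$ independent, and marginalizing cannot decrease fidelity. Hence $\mu_1$ gives $\Delta\ge\varepsilon$.

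Let $T$ be the multiset of the polynomials $x^s$ with $W^s=1$. This statistic determines the likelihoods, as Lemma 2 requires. Put $\delta=1/400$ and suppose $t\le\delta K/(240\kappa)$. By Markov's inequality, $\ell=|T|$ is at most $K/60$ except with probability $\delta/4$. Condition on such an $\ell$. Collisions then have probability $O(1/K)$, which proves (i).

*Recovering $T$.* The $\theta$ register has one qubit per cell. Call $(a,h)$ *visited* if $x(a)=h$ for some $x\in T$. In $\Gamma(\mathbf y)$, the bit of each visited cell has been copied into the network, while every other cell remains in $|+\rangle$. Measure each cell in the $|\pm\rangle$ basis, and call it *lit* if the outcome is $-$. Visited cells are lit independently with probability $1/2$, and unvisited cells are never lit.

Output all polynomials $x$ for which at least $d/4$ of the cells $(a,x(a))$ are lit. By Hoeffding's inequality, a given member of $T$ is missed with probability at most $e^{-d/8}$.

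To bound false positives, fix $x$. Under $\mu_0$ the $\ell$ members $x^s$ of $T$ are independent and uniform. Let $J_s$ be the number of the $d$ points at which $x^s$ agrees with $x$, with $J_s=0$ if $x^s=x$. Then $J_s\le2$ and $\Pr(J_s>0)\le d/K$. If $x\notin T$ is output, then $\sum_sJ_s\ge d/4$. This has probability at most
$$e^{-d/4}\,\mathbb E\,e^{\sum_sJ_s}\le e^{-d/4}(1+e^2d/K)^\ell\le e^{-d/8}.$$
The output therefore equals $T$ except with probability $(K+K^3)e^{-3k}+O(1/K)$, where the last term accounts for repeated elements. This proves (ii) for large $k$.

Lemma 2 now bounds the trace distance by $1/4$, so a tester needs $t=\Omega(K/\varepsilon)$. ∎

Reading a purified random table in the Fourier basis is Zhandry's recording technique [18], and the decoder is a Bloom filter [19].

### D. Balanced Inputs on General Graphs

The last construction used rare rows. When all rows are common, each unknown table makes only a weak measurement, but enough of these still dephase the roots.

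**Theorem 7.** *On some graph with $n$ nodes and indegree two, testing $\frac18$-balanced inputs with $\varepsilon=1/3$ requires $\Omega(\sqrt{n/\log n})$ copies.*

*Proof.* Choose $K=2^k$ maximal with $K(k+1)\le n$. The roots are $y\in\mathbb F_2^k$. For each nonzero $a\in\mathbb F_2^k$ there is a node equal to $a\cdot y$, which is either a root or the XOR of two distinct earlier parities. Give each such node $k$ leaves. A leaf is $|0\rangle$ if its parent is $0$, and $\cos\theta\,|0\rangle+\sin\theta\,|1\rangle$ otherwise. The leaves have independent angles with density $f^2$, where $f$ is a fixed smooth real function with compact support in $(0,\pi/2)$.

Let $\mu_0=\nu$. Let $\mu_1=\nu_g$, with $g$ conditioned on $|\mathbb E_{\nu_g}(-1)^{a\cdot y}|\le1/6$ for all $a\ne0$. By Hoeffding's inequality, this event has probability $1-o(1)$. Any two distinct nonzero parities then take each pair of values with probability at least $1/8$, so both ensembles are $\frac18$-balanced. In $\psi_{\mu_1}$ the last bit has a diagonal reduced state with entries at most $7/12$. As in Theorem 6, this gives $\Delta\ge5/12$.

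Let $T$ be the histogram of $y^1,\dots,y^t$, and take $t\le c_0\sqrt K$ for a small constant $c_0$. Then (i) of Lemma 2 holds with $\delta=1/400$.

For (ii), let $N_a$ be the number of copies with $a\cdot y^s=1$. Fourier inversion gives
$$T(y)=\frac1K\Big[t+\sum_{a\ne0}(-1)^{a\cdot y}(t-2N_a)\Big].\tag{6}$$
Consider one leaf of parity $a$. In the basis $|\sigma\rangle=(|0\rangle-i\sigma|1\rangle)/\sqrt2$, its angle register and its $N_a$ rotated qubits are in the state
$$2^{-N_a/2}\sum_{\sigma\in\{\pm1\}^{N_a}}f(\theta)\,e^{i\theta\sum_s\sigma_s}\,|\sigma\rangle.$$
Measure the momentum conjugate to $\theta$. The outcome is distributed as $\zeta+S$, where $S$ is a sum of $N_a$ random signs and $\zeta$ is independent of $S$ with density $|\hat f|^2$. All moments of $\zeta$ are finite. Given $\mathbf y$, different leaves have independent outcomes.

Estimate $N_a$ by averaging $(\zeta+S)^2-\mathbb E\zeta^2$ over its $k$ leaves, and substitute the estimates into (6). The error in $T(y)$ is $2(\Sigma_1+\Sigma_2)/(Kk)$, where
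$$\Sigma_1=\sum_{\text{leaves}}\pm(S^2-N_a),\qquad\Sigma_2=\sum_{\text{leaves}}\pm(2\zeta S+\zeta^2-\mathbb E\zeta^2).$$
Each sum has fewer than $Kk$ terms, which are independent and centered.

Bernstein's inequality [20] states that a sum of $M$ independent centered variables of subexponential norm at most $\omega$ exceeds $u$ in absolute value with probability at most $2\exp(-c\min\{u^2/(M\omega^2),u/\omega\})$. The terms of $\Sigma_1$ have $\omega=O(t)$, so for small $c_0$,
$$\Pr(|\Sigma_1|\ge Kk/8)\le2e^{-\Omega(Kk/t^2)}\le2K^{-2}.$$
The terms of $\Sigma_2$ have fourth moments $O(t^2)$, so $\mathbb E\,\Sigma_2^4=O(K^2k^2t^2)$. By Markov's inequality,
$$\Pr(|\Sigma_2|\ge Kk/8)=O\big(1/(Kk^2)\big).$$
A union bound shows that all $K$ errors are below $1/2$ with probability $1-o(1)$. Rounding then recovers $T$, which proves (ii). By Lemma 2, a tester needs $t=\Omega(\sqrt K)=\Omega(\sqrt{n/\log n})$. ∎

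## VI. Copy Complexity

Table I collects the bounds. Every class listed contains the edgeless graph, so with classical samples every line would cost $2^{\Omega(n)}$ [3].

| Graphs | Promise | Upper bound | Lower bound |
|---|---|---|---|
| Moral, fixed $m$ | $\gamma$-balanced | $O(\min\{\sqrt n/\varepsilon,\ 1/\varepsilon+1/\gamma\})$ | matching |
| Moral | none | $O(\sqrt{n2^m}/\varepsilon)$ | matching |
| All, $m=2$ | $\gamma=1/8$, $\varepsilon=1/3$ | $O(n)$ | $\Omega(\sqrt{n/\log n})$ |
| All, $m\ge2$ | none | $O(n2^m/\varepsilon)$ | $\Omega\big(n2^m/(\varepsilon\log(n2^m))\big)$ |

*Table I. Worst-case number of q-samples needed to test a given graph with $n$ nodes and indegree at most $m$, in the parameter ranges of Theorems 5–7.*

## VII. Conclusion

A decomposable model can be verified from its q-sample far more cheaply than it can be learned. The cost is the square root of the number of table rows, and it is constant when no row is rare. The test is small enough to try in the laboratory: for a three-node Markov chain, its two-copy version acts on six data qubits. With v-structures, unknown descendants can reduce the q-samples of their ancestors to classical samples, and testing then costs nearly as much as learning.

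Two gaps remain in Table I. One is the logarithm for general graphs. The other is the exponent for balanced inputs on general graphs, which we have placed only between $1/2$ and $1$. It would also be useful to know the cost of each individual graph, for which Theorem 4 gives a first bound, and to treat undirected models that are not decomposable.
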